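\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,mathtools}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\jb}[1]{\langle #1\rangle}
\newcommand{\para}[1]{\vspace{.5em}\noindent\textbf{#1}~}

\begin{document}

\title{Exact Recovery by Functional Lifting in Curvature Registration of
Gaussian Images:\\ A Threshold at Two Derivatives}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Exact Recovery by Functional Lifting in Curvature Registration}
\institute{}
\maketitle

\begin{abstract}
The Laplacian functional lifting of Vogt and Lellmann turns curvature
registration into a convex problem over measure-valued displacement fields.
We ask whether this problem identifies the deformation that relates two
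noise-free grayscale images. We work in the continuous model, with a template
that is a stationary Gaussian field with power-law spectrum and smoothness
$\alpha$, and show that the answer changes at $\alpha=2$.
For $0<\alpha<2$, almost surely and for all smooth non-degenerate deformations
at once, the true deformation is the only lifted exact match of finite energy.
In particular, every rigid motion within the search window is recovered as the
unique minimizer, for any regularization weight.
For $\alpha>2$, already a non-trivial planar rotation gives rise to spurious
lifted minimizers, with positive probability on a given domain and almost
surely on small patches, although the non-convex problem has a unique solution.

\keywords{functional lifting \and image registration \and curvature
regularization \and exact recovery \and Gaussian random fields.}
\end{abstract}

% =============================================================================
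\section{Introduction}

Let $d\ge2$, let $\Omega\subset\R^d$ be open and bounded, and let the
\emph{search window} $\Gamma\subset\R^d$ be compact and convex with non-empty
interior. Given a grayscale template $T\in C(\R^d)$ and a reference image
$R\in L^2(\Omega)$, curvature registration \cite{fischer} looks for a
displacement $u\in C^2(\Omega;\Gamma)$ that minimizes
\begin{equation}\label{eq:F}
  F(u)=\int_\Omega \tfrac12|T(x+u(x))-R(x)|^2+\beta\,\eta(\Delta u(x))\,dx .
\end{equation}
Here $\beta>0$, and $\eta\colon\R^d\to[0,\infty)$ is convex and vanishes
exactly at the origin. The usual choices are $\frac12|\cdot|^2$ and $|\cdot|$.
No boundary conditions are imposed.

Vogt and Lellmann \cite{vl} relax this non-convex problem to measurable maps
$\bu\colon x\mapsto\bu_x$ into the probability measures on $\Gamma$. We write
$d\mu=d\bu_x(z)\,dx$ for the associated measure on $\Omega\times\Gamma$. After
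eliminating one dual variable, their convex functional reads
\begin{align}
  \cF(\bu)&=\int\tfrac12|T(x+z)-R(x)|^2\,d\mu+\beta\,\cR(\bu),\label{eq:lift}\\
  \cR(\bu)&=\sup_p\int\Delta_xp-\eta^*(\nabla_zp)\,d\mu .\label{eq:reg}
\end{align}
The supremum runs over all $p\in C^2(\Omega\times\Gamma)$ that are compactly
supported in $x$ and concave in $z$, with $\eta^*(\nabla_zp)$ bounded. The
choice $p=0$ gives $\cR\ge0$. The map $\delta_u\colon x\mapsto\delta_{u(x)}$
satisfies $\cF(\delta_u)\le F(u)$ \cite[Prop.~1]{vl}.

In the first experiment of \cite{vl}, the reference is a copy of the template
rotated by $40$ degrees, and the average $\int z\,d\bu_x$ of the computed
solution reproduces the rotation. We ask whether the model guarantees this.
The optimal values carry no information here, as both are zero, so the issue
is \emph{uniqueness} of the lifted minimizer. The data term only confines $x+z$
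to the level set $\{T=R(x)\}$, which is the familiar aperture problem. Every
other distribution of mass over these level sets has to be excluded by the
relaxed regularizer.

\para{Exactness of liftings}
For scalar unknowns and first-order regularizers, the lifting derived from the
calibration method \cite{abd} is exact by a thresholding theorem \cite{pock}.
The related occupation measure relaxation can have a gap once domain and range
both have dimension at least two \cite{korda}. For general vectorial problems
it is known to be exact under convexity assumptions \cite{henrion}, which the
data term in \eqref{eq:F} does not satisfy.

\para{Second-order liftings}
The functional \eqref{eq:lift} extends the discrete model of
\cite{loewenhauser}. In \cite{vhbl}, liftings of this kind are described by
second-order continuity equations and shown to agree with the original energy
on graphs. Lifted energies of finite superpositions of graphs are studied in
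\cite{young}. Lavenant \cite{lavenant} characterizes the first-order lifting as
an envelope and points out that the second-order models are not well
understood. We are not aware of a recovery guarantee for any of these liftings
in grayscale registration with $d\ge2$.

\para{Random instances}
A discrete precedent is graph matching. Its relaxation to doubly stochastic
matrices is governed by color refinement \cite{tinhofer}, which identifies
almost all graphs \cite{bes}; see \cite{abk} for a spectral condition. Our
question is a continuous counterpart, in which a Gaussian texture takes the
place of the random graph.

\para{Contribution}
In Section~\ref{sec:rough}, we consider Gaussian templates of smoothness
$0<\alpha<2$ and prove that, almost surely, no lifted exact match of finite
energy puts mass away from the true smooth deformation
(Theorem~\ref{thm:rough}). This gives exact recovery of rigid motions and
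convergence under vanishing noise. The proof constructs test functions from the
fine scales of the image. It borrows from De~Philippis and Rindler \cite{dpr}
the idea of freezing the density of a PDE-constrained measure at a Lebesgue
point and inverting the resulting symbol.
In Section~\ref{sec:smooth}, we show that for $C^2$ templates with curved level
lines, mass can be spread along these lines at no cost, provided that the
true displacement is harmonic with invertible Jacobian
(Theorem~\ref{thm:smooth}). As a consequence, Theorem~\ref{thm:rough} fails for
every $\alpha>2$. The endpoint $\alpha=2$ and the effects of discretization are
not treated.

% =============================================================================
\section{Exact recovery for rough templates}\label{sec:rough}

\subsection{Image model and statement}

Write $\jb{\xi}=(1+|\xi|^2)^{1/2}$. Let $W$ be a real, centered, stationary
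Gaussian field on $\R^d$ with covariance
$\E[W(y)W(y')]=\int e^{i(y-y')\cdot\xi}S(\xi)\,d\xi$. We assume that
$S\in C^1(\R^d)$ and that, for some $\alpha,c,C>0$,
\begin{equation}\label{eq:S}
  c\jb{\xi}^{-2\alpha-d}\le S(\xi)\le C\jb{\xi}^{-2\alpha-d},\qquad
  |\nabla S(\xi)|\le C\jb{\xi}^{-2\alpha-d-1}.
\end{equation}
The Mat\'ern fields, of any amplitude and correlation length, are examples.
Almost surely, $W$ grows at most polynomially and is locally of H\"older class
$C^{\alpha'}$ for all $\alpha'<\alpha$. A \emph{Gaussian template of smoothness
$\alpha$} is an image
\[
  T=T_0+W\quad\text{with deterministic }T_0\in H^{\alpha+d/2}(\R^d).
\]
On a bounded region, it may thus be any smooth picture with an arbitrarily
faint texture added. The space $H^{\alpha+d/2}(\R^d)$ is the Cameron--Martin
space of $W$, so the laws of $T$ and $W$ have the same null sets
\cite{bogachev}. In proofs of almost sure statements we therefore take $T=W$.

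We call $u_*\in C^\infty(\overline\Omega;\Gamma)$ a \emph{ground truth} if the
deformation $\varphi(x):=x+u_*(x)$ satisfies $\det D\varphi\ne0$ almost
everywhere. Unless stated otherwise, $R=T\circ\varphi$. We call $\bu$ an
\emph{exact match} if $T(x+z)=R(x)$ for $\mu$-almost all $(x,z)$.

\begin{theorem}\label{thm:rough}
Let $T$ be a Gaussian template of smoothness $0<\alpha<2$. Almost surely, the
following holds for all $\Omega,\Gamma,\eta$ as above and all ground truths
$u_*$.
\begin{enumerate}
\item[(i)] If $\bu$ is an exact match with $\cR(\bu)<\infty$, then
  $\bu=\delta_{u_*}$ almost everywhere.
\item[(ii)] If $\Delta u_*=0$, in particular if $\varphi$ is a rigid motion,
  then $\delta_{u_*}$ is the unique minimizer of $\cF$ for every $\beta>0$.
\end{enumerate}
\end{theorem}

Part (ii) follows from (i), since $0\le\cF(\delta_{u_*})\le F(u_*)=0$. To prove
(i), we multiply the identity $W(\varphi(x))=W(x+z)$ by $g_N(\varphi(x))$,
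where $g_N$ is a band-pass filtered copy of $W$, and integrate over a small
ball away from the graph of $u_*$. On the left, each octave of the filter
contributes a fixed amount. On the right, the regularizer suppresses all pairs
of frequencies except those near a quadratic cone, and these contribute too
little.

\subsection{What the lifted regularizer controls}

We call $\bu$ \emph{tame} if for every open $\Omega'\Subset\Omega$ there is a
constant $C$ with
\begin{equation}\label{eq:tame}
  \Big|\int\Delta_x\psi\,d\mu\Big|\le
  C\sup_{\Omega\times\Gamma}\big(|\nabla_z\psi|+|D_z^2\psi|\big)
  \quad\text{for all }\psi\in C_c^\infty(\Omega'\times\R^d).
\end{equation}
This is the only property of the regularizer needed for (i). Equation
\eqref{eq:EH} below is a version of the continuity equation of \cite{vhbl},
without a sign condition on $H$.

\begin{lemma}\label{lem:tame}
If $\cR(\bu)<\infty$, then $\bu$ is tame with $C=C'(1+\cR(\bu))$, where $C'$
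does not depend on $\bu$. Every tame $\bu$ has the following properties.
\begin{enumerate}
\item[(a)] For each $\Omega'\Subset\Omega$, there are finite measures $E$ and
  $H$, with values in $\R^d$ and in the symmetric matrices, such that for all
  $\psi\in C_c^\infty(\Omega'\times\R^d)$,
  \begin{equation}\label{eq:EH}
    \int\Delta_x\psi\,d\mu=\int\nabla_z\psi\cdot dE+\int D_z^2\psi:dH .
  \end{equation}
\item[(b)] Let $\chi$ be a finite sum of products $\chi_1(x)\chi_2(z)$ with
  $\chi_1\in C_c^\infty(\Omega)$ and $\chi_2\in C_c^\infty(\R^d)$, and let
  $\theta(x)=\int\chi(x,z)\,d\bu_x(z)$. Then $\Delta\theta$ is a finite
  measure.
\end{enumerate}
\end{lemma}

\begin{proof}
With $c=\min_{|v|=1}\eta(v)>0$, we have $\eta(v)\ge c|v|-c$, so $\eta^*\le c$
on the ball of radius $c$. Choose $\chi_0\in C_c^\infty(\Omega;[0,1])$ equal to
$1$ on $\Omega'$, and set $\lambda=c/(1+\max_\Gamma|z|)$. If the supremum in
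\eqref{eq:tame} is at most $1$, the functions
$p=\lambda(\pm\psi-\frac12\chi_0(x)|z|^2)$ are concave in $z\in\Gamma$ and
satisfy $|\nabla_zp|\le c$. Inserting them into \eqref{eq:reg} proves the first
claim.

Statement (a) follows from \eqref{eq:tame} by the theorems of Hahn--Banach and
Riesz. For (b), let $f(x)=\int\chi_2\,d\bu_x$. Applying \eqref{eq:tame} to
products shows that $\Delta f$ is a Radon measure in $\Omega$. Hence
$f\in W^{1,1}_{\rm loc}(\Omega)$, and $\Delta(\chi_1f)$ is a finite measure by
the product rule.\qed
\end{proof}

\subsection{Quadratic expressions in the template}

A competitor $\mu$ may depend on $W$ and may concentrate on its exceptional
points. We therefore need estimates that are uniform in space.

Fix $0<\gamma<\min\{\alpha,2-\alpha\}$ and a smooth, radially non-increasing
function $\kappa$ with $\kappa=1$ for $|\xi|\le1$ and $\kappa=0$ for
$|\xi|\ge2$. For $N=4,8,16,\dots$, let
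\[
  m_N(\xi)=|\xi|^{2\alpha}\big(\kappa(\xi/N^2)-\kappa(\xi/N)\big),\qquad
  g_N=m_N(D)W .
\]
The multiplier $m_N\ge0$ is supported in $N\le|\xi|\le2N^2$. By \eqref{eq:S},
there is $c_0>0$ with
\begin{equation}\label{eq:cN}
  c_N:=\E[g_N(y)W(y)]=\int m_NS\,d\xi\ge c_0\log N .
\end{equation}

\para{Gaussian chaos}
We recall some standard facts \cite{janson}. For $k\in L^2(\R^{2d})$, let
$J(k)$ be the double Wiener--It\^o integral with respect to the white noise in
the spectral representation of $W$, so that
\begin{equation}\label{eq:product}
  W(y)W(y')-\E[W(y)W(y')]
  =J\Big(e^{i(y\cdot\xi+y'\cdot\zeta)}\sqrt{S(\xi)S(\zeta)}\Big).
\end{equation}
Let $\|k\|_{\rm op}\le\|k\|_2$ be the norm of the integral operator with kernel
$k$ on $L^2(\R^d)$. The real and imaginary parts of $J(k)$ each have the form
$\sum_j\lambda_j(G_j^2-1)$ with independent standard normal $G_j$, where
$\|\lambda\|_{2}\le\|k\|_2$ and $\|\lambda\|_\infty\le\|k\|_{\rm op}$. The
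Chernoff bound for such sums \cite[Example~2.12]{blm} gives
\begin{equation}\label{eq:tail}
  \mathbb P\big(|J(k)|>4\|k\|_2\sqrt t+4\|k\|_{\rm op}\,t\big)\le4e^{-t},
  \qquad t>0 .
\end{equation}
In particular, each $L^q$ norm of $J(k)$, $q<\infty$, is at most a multiple of
$\|k\|_2$. Now let $X(v)=J(k_v)$ be a continuous field on a compact box, with
$\|k_v\|_2\le L$ and $\|k_v-k_{v'}\|_2\le L|v-v'|^\gamma$. Kolmogorov's
continuity theorem yields
\begin{equation}\label{eq:kolm}
  \E\|X\|_{C^{\gamma/2}}\le CL,
\end{equation}
with $C$ depending only on $\gamma$ and the box.

\para{Products at a single point}
The first estimate says that $g_NW$ is close to its mean in a weak norm.

\begin{lemma}\label{lem:diag}
Let $U_N=(1-\Delta)^{-1}(g_NW-c_N)$. Almost surely, $U_N\to0$ in
$C^{\gamma/2}(K)$ for every compact box $K\subset\R^d$.
\end{lemma}

\begin{proof}
The field $U_N$ is a convolution with an exponentially decaying integrable
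kernel, and it is continuous. By \eqref{eq:product}, $U_N(y)=J(k_y)$ with
\[
  k_y=e^{iy\cdot(\xi+\zeta)}\jb{\xi+\zeta}^{-2}m_N(\xi)\sqrt{S(\xi)S(\zeta)} .
\]
Thus \eqref{eq:kolm} applies with
\[
  L^2=C\int_{|\xi|\ge N}|\xi|^{2\alpha-d}
      \int\jb{\zeta}^{-2\alpha-d}\jb{\xi+\zeta}^{2\gamma-4}\,d\zeta\,d\xi .
\]
In the inner integral, the region $|\xi+\zeta|\ge|\xi|/2$ contributes at most
$C|\xi|^{2\gamma-4}$. On its complement, $|\zeta|\ge|\xi|/2$ and
$\jb{\xi+\zeta}^{2\gamma-4}\le|\xi+\zeta|^{-1}$, which gives at most
$C|\xi|^{-2\alpha-1}$. Hence $L^2\le C(N^{2\alpha+2\gamma-4}+N^{-1})$. Since
$\alpha+\gamma<2$, the expectations in \eqref{eq:kolm} are summable over dyadic
$N$.\qed
\end{proof}

\para{Products at two distinct points}
Let $\Pi$ be a compact box of parameters $a=(A,\Lambda)$, where $A$ and
$\Lambda$ are $d\times d$ matrices and $\Lambda$ is symmetric. By a
\emph{symbol} we mean a smooth function $h_a(\xi,\zeta)$ on
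$\Pi\times(\R^{2d}\setminus\{0\})$ that is positively homogeneous in
$(\xi,\zeta)$ of degree at most $0$ and equals a constant on
$\Pi\times\{|\zeta|\ge C|\xi|\}$ for some $C$. We denote by $B_N[h_a](y,y')$
the result of applying the Fourier multiplier $m_N(\xi)h_a(\xi,\zeta)$ to the
function $W(y)W(y')$. This is defined pathwise and is continuous in $(y,y',a)$.
Indeed, $B_N[1](y,y')=g_N(y)W(y')$, and after subtracting the constant from
$h_a$, the multiplier is smooth and compactly supported.

Let $\mathcal A_j=\{2^j\le|\xi|<2^{j+1}\}$. For a function $h_0\ge0$ that is
homogeneous of degree $0$, put
\[
  \|h_0\|_*=\sum_{l\in\mathbb Z}2^{-\alpha l}
  \Big(\frac1{|\mathcal A_0||\mathcal A_l|}
  \int_{\mathcal A_0\times\mathcal A_l}h_0^2\,d\xi\,d\zeta\Big)^{1/2}.
\]
The condition $0<\alpha<2$ is exactly what ensures
\begin{equation}\label{eq:finite}
  \big\|\min\{1,|\zeta|^2/|\xi|^2\}\big\|_*
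  \le C\sum_{l\ge0}2^{-\alpha l}+C\sum_{l<0}2^{(2-\alpha)l}<\infty .
\end{equation}

\begin{lemma}\label{lem:off}
There is a constant $C_0$, depending only on $d,\alpha,\gamma$ and $S$, such
that for each symbol $h$ the following holds almost surely. For every compact
$K\subset\{(y,y'):y\ne y'\}$, the quantity
\[
  \limsup_{N\to\infty}\frac1{\log N}\sup_{(y,y')\in K,\ a\in\Pi}|B_N[h_a](y,y')|
\]
\begin{enumerate}
\item[(a)] is at most $C_0\|h_0\|_*$ if $|h_a|\le h_0$ for all $a\in\Pi$, where
  $h_0$ is a given function that is homogeneous of degree $0$;
\item[(b)] is zero if $h_a$ vanishes for $|\zeta|\ge C|\xi|$ and
  $|h_a|\le C\jb{\zeta}|\xi|^{-2}$ for $|\xi|\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
The expectation of $B_N[h_a](y,y')$ is
\[
  \int e^{i(y-y')\cdot\xi}\,m_N(\xi)h_a(\xi,-\xi)S(\xi)\,d\xi .
\]
The amplitude is supported in $|\xi|\ge N$ and has gradient
$O(|\xi|^{-d-1})$. One integration by parts bounds the expectation by
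$C/(N|y-y'|)$, which tends to zero uniformly on $K\times\Pi$. The centered
field is $X(v)=J(k_v)$, where $v=(y,y',a)$ and
\[
  k_v=e^{i(y\cdot\xi+y'\cdot\zeta)}m_N(\xi)h_a(\xi,\zeta)\sqrt{S(\xi)S(\zeta)} .
\]

In case (a), we have
$|k_v|\le Ch_0|\xi|^{\alpha-d/2}|\zeta|^{-\alpha-d/2}$. By scaling, the $L^2$
norm of $k_v$ on $\mathcal A_j\times\mathcal A_{j+l}$ is at most a constant
times the $l$-th term of $\|h_0\|_*$. For fixed $l$, these blocks have disjoint
rows and disjoint columns, and only $O(\log N)$ of them are non-zero. Summing
over $l$ gives
\begin{equation}\label{eq:norms}
  \|k_v\|_{\rm op}\le C\|h_0\|_*,\qquad
  \|k_v\|_2\le C\|h_0\|_*\sqrt{\log N},
\end{equation}
with $C$ depending only on $d,\alpha,S$. In case (b),
\[
  \|k_v\|_2^2\le C\int_{|\xi|\ge N}|\xi|^{2\alpha-d-4}
  \int_{|\zeta|\le C|\xi|}\jb{\zeta}^{2-2\alpha-d}\,d\zeta\,d\xi .
\]
The inner integral is $O(|\xi|^{\max\{2-2\alpha,0\}}\log|\xi|)$. As
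$\alpha<2$, it follows that $\|k_v\|_2\to0$ uniformly in $v$.

It remains to pass to the supremum. Let $v$ range over a compact box, whose
dimension $n$ depends only on $d$. Both $h_a$ and $\partial_ah_a$ are bounded
for $|\xi|\ge1$, and $\int\jb{\zeta}^{2\gamma}S\,d\zeta<\infty$ because
$\gamma<\alpha$. Hence \eqref{eq:kolm} holds with
$L=CN^{2(\alpha+\gamma)}\le CN^4$. Outside an event of probability $O(1/N)$,
we therefore have $\|X\|_{C^{\gamma/2}}\le N^5$.

Take a net of mesh $N^{-12/\gamma}$ with $O(N^{12n/\gamma})$ points, and apply
\eqref{eq:tail} at each of them with $t=(12n/\gamma+1)\log N$. Outside an event
of probability $O(1/N)$, we obtain
\[
  \sup_v|X(v)|\le
  \sup_v\big(4\|k_v\|_2\sqrt t+4\|k_v\|_{\rm op}\,t\big)+N^{-1}.
\]
These probabilities are summable over dyadic $N$. Both claims follow from the
Borel--Cantelli lemma and an exhaustion of $\R^{2d}$ by boxes.\qed
\end{proof}

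\subsection{Calibration by the fine scales}

Theorem~\ref{thm:rough} follows from Lemma~\ref{lem:tame} and the next
statement.

\begin{proposition}\label{prop:tame}
Let $0<\alpha<2$. Almost surely, for all $\Omega,\Gamma$ and all ground truths
$u_*$, the only tame exact match is $\delta_{u_*}$.
\end{proposition}

\begin{proof}
\emph{Step 1: The exceptional event.}
For $a=(A,\Lambda)$, define
\[
  P_a(\xi,\zeta)=|A^\top\xi+\zeta|^2-\zeta\cdot\Lambda\zeta .
\]
Fix $a_0=(A_0,\Lambda_0)$ with $A_0$ invertible. On the unit sphere of
$\R^{2d}$, the set $\Sigma=\{P_{a_0}=0\}\cup\{\xi=0\}$ is compact, has measure
zero, and does not meet $\{\zeta=0\}$. Let $0\le\omega\le1$ be smooth and
homogeneous of degree $0$. Assume that, on the sphere, $\omega=1$ near $\Sigma$
and $\omega=0$ outside a small neighborhood of $\Sigma$. As this neighborhood
shrinks, $\|\omega\|_*\to0$ by \eqref{eq:finite} and dominated convergence. We
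fix $\omega$ such that
\begin{equation}\label{eq:omega}
  C_0\|\omega\|_*\le c_0/4 .
\end{equation}
Next, we choose a box $\Pi$ with $a_0$ in its interior, in which all $A$ are
invertible and
\begin{equation}\label{eq:elliptic}
  |P_a(\xi,\zeta)|\ge c(|\xi|^2+|\zeta|^2)
  \quad\text{on the support of }1-\omega,\text{ for all }a\in\Pi .
\end{equation}

The interiors of countably many such boxes cover all $(A,\Lambda)$ with $A$
invertible. For each of the corresponding pairs $(\omega,\Pi)$, consider the
symbols
\begin{equation}\label{eq:symbols}
  \omega\qquad\text{and}\qquad(1-\omega)\,M(\xi,\zeta)/P_a^r,
\end{equation}
where $r\in\mathbb N$ and $M$ is a monomial of degree at most $2r$. This is a
countable deterministic family. From now on, we fix a realization of $W$ for
which Lemma~\ref{lem:diag} holds and Lemma~\ref{lem:off} holds for the whole
family. This choice does not involve $\Omega$, $\Gamma$, $u_*$ or $\bu$.

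By \eqref{eq:elliptic} and \eqref{eq:finite}, Lemma~\ref{lem:off}(a) gives a
finite bound for each entry of $(1-\omega)\zeta\zeta^\top/P_a$. Let
$C_1=C_1(\omega,\Pi)>0$ be a resulting bound for the Frobenius norm.

\smallskip\noindent\emph{Step 2: Localization.}
Suppose that $\bu$ is a tame exact match with $\mu(\{z\ne u_*(x)\})>0$. Choose
$\Omega'\Subset\Omega$ that carries part of this mass, and take $E,H$ from
\eqref{eq:EH}. By the Besicovitch differentiation theorem \cite{afp}, at
$\mu$-almost every point $(x_0,z_0)$ there is a symmetric matrix $\Lambda$ such
that
\[
  |H-\Lambda\mu|(Q)/\mu(Q)\to0
\]
as the open ball $Q$ centered at $(x_0,z_0)$ shrinks. We pick such a point with
$x_0\in\Omega'$, $z_0\ne u_*(x_0)$ and $\det D\varphi(x_0)\ne0$. We then pick
$(\omega,\Pi)$ from Step~1 with $(D\varphi(x_0),\Lambda)$ in the interior of
$\Pi$. For a sufficiently small $Q\Subset\Omega'\times\R^d$, we have
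\[
  \varphi(x)\ne x+z\quad\text{and}\quad a(x):=(D\varphi(x),\Lambda)\in\Pi
  \qquad\text{on }\overline Q,
\]
as well as $C_1|H-\Lambda\mu|(Q)\le c_0\mu(Q)/8$.

Let $\chi$ be the sum of those members of a fine smooth product partition of
unity on $\R^d\times\R^d$ that are supported in $Q$. Then $0\le\chi\le1$, and
if the partition is fine enough,
\begin{equation}\label{eq:mass}
  m:=\int\chi\,d\mu\ge\tfrac12\mu(Q)>0,\qquad
  C_1|H-\Lambda\mu|(Q)\le\tfrac14c_0m .
\end{equation}
Since $\bu$ is an exact match,
\begin{equation}\label{eq:YN}
  Y_N:=\int\chi\,g_N(\varphi(x))\,W(\varphi(x))\,d\mu
      =\int\chi\,g_N(\varphi(x))\,W(x+z)\,d\mu .
\end{equation}

\smallskip\noindent\emph{Step 3: The first integral is large.}
With $\theta$ from Lemma~\ref{lem:tame}(b) and $U_N$ from
Lemma~\ref{lem:diag},
\[
  Y_N=c_Nm+\int\theta f_N\,dx,\qquad
  f_N:=\tilde\chi\cdot\big((1-\Delta)U_N\big)\circ\varphi .
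\]
Here $\tilde\chi\in C_c^\infty(\Omega)$ equals $1$ on the support of $\theta$
and is supported where $D\varphi$ is invertible. By the chain and product
rules, $f_N=\sum_{|\nu|\le2}\partial^\nu(e_\nu\cdot U_N\circ\varphi)$ in the
sense of distributions, with $e_\nu\in C_c^\infty(\Omega)$ independent of $N$.

The derivatives up to order two of a Newtonian potential are locally bounded
by a H\"older norm of its compactly supported density
\cite[Lemmas~4.1 and~4.2]{gt}. By Lemma~\ref{lem:diag}, the Newtonian potential
$w_N$ of $f_N$ therefore tends to zero locally uniformly. As $\Delta\theta$ is
a finite measure with compact support and $w_N,f_N$ are continuous, we get
$\int\theta f_N\,dx=\int w_N\,d(\Delta\theta)\to0$. Together with
\eqref{eq:cN}, this gives
\begin{equation}\label{eq:lower}
  \liminf_{N\to\infty}Y_N/\log N\ge c_0m .
\end{equation}

\smallskip\noindent\emph{Step 4: The second integral is small.}
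Let $\cD=\Delta_x-\Lambda:D_z^2$. For $\psi\in C_c^\infty(Q;\mathbb C)$,
equation \eqref{eq:EH} becomes
\begin{equation}\label{eq:frozen}
  \int\cD\psi\,d\mu=\int\nabla_z\psi\cdot dE+\int D_z^2\psi:d(H-\Lambda\mu).
\end{equation}
We use a two-term parametrix to make $\cD\psi$ close to the second integrand in
\eqref{eq:YN}. Write $P=P_{a(x)}(\xi,\zeta)$. An \emph{amplitude of order
$-j$}, where $j\ge0$, is a finite sum of terms
\[
  e(x,z)\,(1-\omega)\,M(\xi,\zeta)/P^r,\qquad
  e\in C_c^\infty(Q;\mathbb C),\quad\deg M-2r\le-j .
\]
Differentiation in $x$ or $z$ preserves the order. For an amplitude $b$, set
\[
  I_N[b](x,z)=B_N[b(x,z,\cdot,\cdot)](\varphi(x),x+z).
\]
Up to normalization, this is the Fourier transform of $W\otimes W$ applied to
the compactly supported function $e^{i\Phi}m_Nb$ of $(\xi,\zeta)$, where
$\Phi=\varphi(x)\cdot\xi+(x+z)\cdot\zeta$. Hence $I_N[b]\in C_c^\infty(Q)$, and
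we may differentiate under the pairing. Applying Lemma~\ref{lem:off}(b) to the
symbols \eqref{eq:symbols} gives
\begin{equation}\label{eq:negligible}
  \|I_N[b]\|_\infty+\|I_N[\zeta b]\|_\infty=o(\log N)
  \quad\text{for every $b$ of order $-2$.}
\end{equation}

A direct computation shows $\cD(e^{i\Phi}b)=e^{i\Phi}(-Pb+\cL b)$, where
\[
  \cL b=2i(D\varphi^\top\xi+\zeta)\cdot\nabla_xb-2i\Lambda\zeta\cdot\nabla_zb
        +i(\Delta\varphi\cdot\xi)\,b+\cD b .
\]
The operator $\cL$ raises the order by one. We define
\[
  b_0=-\chi(1-\omega)/P,\qquad b_1=(\cL b_0)/P,\qquad\psi_N=I_N[b_0+b_1].
\]
Then $b_0$, $b_1$ and $\cL b_1$ have orders $-2$, $-3$ and $-2$, respectively,
and
\begin{equation}\label{eq:parametrix}
  \chi\,g_N(\varphi(x))W(x+z)
  =\cD\psi_N+\chi\,B_N[\omega](\varphi(x),x+z)-I_N[\cL b_1].
\end{equation}
A derivative in $z$ acts on amplitudes as $i\zeta+\nabla_z$. Since $\zeta b_1$
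has order $-2$, we infer from \eqref{eq:negligible} that, uniformly on $Q$,
\begin{align*}
  \nabla_z\psi_N&=o(\log N),\qquad I_N[\cL b_1]=o(\log N),\\
  D_z^2\psi_N&=\chi\,B_N\big[(1-\omega)\zeta\zeta^\top/P\big](\varphi(x),x+z)
               +o(\log N).
\end{align*}
In particular, $\limsup_N\|D_z^2\psi_N\|_\infty/\log N\le C_1$. This bound does
not involve derivatives of $\chi$, which is why $Q$ could be chosen after
$C_1$.

We now integrate \eqref{eq:parametrix} against $\mu$. The first term on the
right is estimated by \eqref{eq:frozen}, and the second by
Lemma~\ref{lem:off}(a) and \eqref{eq:omega}. With \eqref{eq:mass}, we arrive at
\[
  \limsup_{N\to\infty}|Y_N|/\log N
  \le C_1|H-\Lambda\mu|(Q)+\tfrac14c_0m\le\tfrac12c_0m .
\]
This contradicts \eqref{eq:lower}.\qed
\end{proof}

\subsection{Noise and non-rigid deformations}

If the reference is noisy or $\Delta u_*\ne0$, then $u_*$ need not minimize $F$
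itself. It is still recovered in the limit, under the usual parameter choice
for Tikhonov regularization.

\begin{corollary}\label{cor:noise}
Let $T$ be a Gaussian template of smoothness $0<\alpha<2$. Almost surely, the
following holds for every ground truth $u_*$. Let $F_n$ and $\cF_n$ be the
functionals with references $R_n$ and weights $\beta_n$, where
\[
  \varepsilon_n:=\|R_n-T\circ\varphi\|_{L^2(\Omega)}\to0,\qquad
  \varepsilon_n^2=O(\beta_n),\qquad
  \beta_n\int_\Omega\eta(\Delta u_*)\,dx\to0 .
\]
If $\cF_n(\bu^n)\le F_n(u_*)$, for instance if $\bu^n$ minimizes $\cF_n$, then
\[
  \int_\Omega\int_\Gamma|z-u_*(x)|^2\,d\bu^n_x(z)\,dx\to0 .
\]
In particular, the averages $\int z\,d\bu^n_x$ converge to $u_*$ in
$L^2(\Omega)$.
\end{corollary}

\begin{proof}
We have $F_n(u_*)=\frac12\varepsilon_n^2+\beta_n\int\eta(\Delta u_*)\,dx$.
Hence $\cR(\bu^n)$ is bounded, and $T(x+z)-T(\varphi(x))$ tends to zero in the
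norm of $L^2(\mu^n)$. Every weak limit point of $(\mu^n)$ on
$\overline\Omega\times\Gamma$ has Lebesgue measure on $\Omega$ as its first
marginal and is an exact match. It is tame, because by Lemma~\ref{lem:tame} the
constants in \eqref{eq:tame} are uniform in $n$. By
Proposition~\ref{prop:tame}, it is the graph measure of $u_*$.\qed
\end{proof}

% =============================================================================
\section{Spurious minimizers for smooth templates}\label{sec:smooth}

\para{Spreading mass at no cost}
The proof of $\cF(\delta_u)\le F(u)$ in \cite{vl} rests on the identity
\begin{equation}\label{eq:chain}
  \int_\Omega(\Delta_xp)(x,u)\,dx
  =\int_\Omega\nabla_zp(x,u)\cdot\Delta u+D_z^2p(x,u):Du\,Du^\top\,dx,
\end{equation}
in which the last term is dropped because of its sign. If $Du$ is invertible,
that term controls the full Hessian of $p$. It can then absorb the Laplacians
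of a whole family of nearby maps, provided that they cancel on average.

\begin{proposition}\label{prop:spread}
Let $(x,t)\mapsto u_t(x)\in\Gamma$ be of class $C^2$ on $\Omega\times[-1,1]$,
and let $\int_{-1}^1u_t\,dt$ be harmonic. Suppose that, for some $\lambda>0$,
\[
  Du_t\,Du_t^\top\ge\lambda I\quad\text{everywhere},\qquad
  2\sup|\Delta u_t|\,\sup|\partial_tu_t|\le\lambda .
\]
Then $\bu_x=\frac12\int_{-1}^1\delta_{u_t(x)}\,dt$ satisfies $\cR(\bu)=0$.
\end{proposition}

\begin{proof}
The function $G_t=\int_{-1}^t\Delta u_r\,dr$ vanishes at $t=\pm1$ and satisfies
$|G_t||\partial_tu_t|\le\lambda$. Let $p$ be admissible in \eqref{eq:reg}, and
write $M_t=-D_z^2p(x,u_t)\ge0$. We average \eqref{eq:chain} over $t$ and
integrate by parts in $t$:
\[
  \int\Delta_xp\,d\mu=\frac12\int_\Omega\int_{-1}^1
  G_t\cdot M_t\,\partial_tu_t-M_t:Du_t\,Du_t^\top\,dt\,dx .
\]
The integrand is at most
$(|G_t||\partial_tu_t|-\lambda)\operatorname{tr}M_t\le0$. The claim follows
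since $\eta^*\ge0$.\qed
\end{proof}

\para{Sliding along level lines}
For the rest of the section, let $u_*$ be a ground truth that is defined on a
neighborhood of $\overline\Omega$ and satisfies
\begin{equation}\label{eq:truth}
  \Delta u_*=0,\qquad\det Du_*\ne0\ \text{ on }\overline\Omega,\qquad
  u_*(\overline\Omega)\subset\operatorname{int}\Gamma .
\end{equation}
If $\Gamma$ is large enough, this includes all planar rotations other than the
identity, and in any dimension all dilations other than the identity.

\begin{theorem}\label{thm:smooth}
Assume \eqref{eq:truth} and let $T\in C^2(\R^d)$. Suppose that there are
$e,e'\in\R^d$ such that, with $\tau=(\partial_{e'}T)e-(\partial_eT)e'$,
\begin{equation}\label{eq:curved}
  (\partial_{e'}T)\,(\tau\cdot D^2T\,\tau)<0
  \quad\text{on }\varphi(\overline\Omega).
\end{equation}
Then for every sufficiently small $\varepsilon>0$, the functional $\cF$ has a
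minimizer with average $u_*+\varepsilon e'$. This average does not minimize
$F$.
\end{theorem}

For $d=2$ and connected $\Omega$, condition \eqref{eq:curved} says that on
$\varphi(\overline\Omega)$ some directional derivative of $T$ and the curvature
of the level lines do not vanish. The sign can be arranged by replacing $e'$
with $-e'$.

\begin{proof}
By the implicit function theorem, there is a $C^2$ function $Z$ on a
neighborhood of $\overline\Omega\times\{0\}$ with $Z(x,0)=0$ and
\begin{equation}\label{eq:level}
  T\big(\varphi(x)+te+Z(x,t)e'\big)=T(\varphi(x)).
\end{equation}
Differentiating twice gives
$\partial_t^2Z(x,0)=-(\tau\cdot D^2T\,\tau)/(\partial_{e'}T)^3>0$. Consider the
$C^2$ function $V(x,\sigma)=\frac12\int_{-1}^1Z(x,\sigma t)\,dt$. At
$\sigma=0$, it satisfies $V=V_\sigma=0$ and $V_{\sigma\sigma}>0$ for all $x$.
Therefore, uniformly on $\overline\Omega$ as $\sigma\downarrow0$,
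\[
  V\asymp\sigma^2,\quad V_\sigma\asymp\sigma,\quad
  \nabla_xV_\sigma=o(1),\quad\nabla_xV=o(\sigma),\quad\Delta_xV=o(1).
\]
For small $\varepsilon$, the equation $V(x,\sigma(x))=\varepsilon$ thus has a
positive $C^2$ solution $\sigma\asymp\sqrt\varepsilon$. As $\varepsilon\to0$,
it satisfies $\nabla\sigma=-\nabla_xV/V_\sigma=o(1)$ and
\[
  V_\sigma\Delta\sigma=-\Delta_xV-2\nabla_xV_\sigma\cdot\nabla\sigma
  -V_{\sigma\sigma}|\nabla\sigma|^2=o(1),
\]
so that $\Delta\sigma=o(\varepsilon^{-1/2})$. Now define
\[
  u_t(x)=u_*(x)+t\sigma(x)e+Z(x,t\sigma(x))e',\qquad t\in[-1,1].
\]
For small $\varepsilon$, these maps take values in $\Gamma$. Their average is
the harmonic map $u_*+\varepsilon e'$, and uniformly in $(x,t)$,
\[
  Du_t=Du_*+o(1),\qquad\partial_tu_t=O(\varepsilon^{1/2}),\qquad
  \Delta u_t=o(\varepsilon^{-1/2}).
\]
Hence Proposition~\ref{prop:spread} applies, and the mixture $\bu$ of the $u_t$
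has $\cR(\bu)=0$. By \eqref{eq:level}, it is an exact match, so $\cF(\bu)=0$.
Finally, $\partial_{e'}T\ne0$ implies $F(u_*+\varepsilon e')>0=F(u_*)$.\qed
\end{proof}

\para{Sharpness of the threshold}
A symmetric template could produce such minimizers as mixtures of genuine
solutions. For Gaussian templates this is not the case, and the ambiguity is
created by the relaxation.

\begin{corollary}\label{cor:sharp}
Let $T$ be a Gaussian template of smoothness $\alpha>2$, and assume
\eqref{eq:truth}.
\begin{enumerate}
\item[(i)] The conclusion of Theorem~\ref{thm:smooth} holds on $\Omega$ with
  positive probability. For each $x_0\in\Omega$, it holds almost surely when
  $\Omega$ is replaced by any sufficiently small ball around $x_0$.
\item[(ii)] Almost surely, $u_*$ is the only minimizer of $F$, on $\Omega$ and
  on each of its open subsets.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) Almost surely, $T\in C^2$. Let $K$ be a closed ball containing
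$\varphi(\overline\Omega)$. With $e=e_1$ and $e'=e_2$, condition
\eqref{eq:curved} defines an open subset of $C^2(K)$ that contains
$y\mapsto y_2-y_1^2$. This set has positive probability, because the
Cameron--Martin space is dense in $C^2(K)$ \cite{bogachev}. Moreover, since
$S>0$, the first and second derivatives of $T$ at $\varphi(x_0)$ have a joint
density. So \eqref{eq:curved} almost surely holds near $\varphi(x_0)$ with
$e=e_1$ and one of $e'=\pm e_2$.

(ii) A minimizer $u$ has zero energy and is therefore harmonic. Composing
$x\mapsto x+u(x)$ with a local inverse of $\varphi$ gives a smooth map $h$ on an
open set with $T\circ h=T$. It suffices to show that, almost surely, every such
map is the identity. Again we may take $T=W$.

We use strong local nondeterminism \cite{pitt}: for $r\le1$, the conditional
variance of $W(y)$, given finitely many values at distance at least $r$ from
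$y$, is at least $cr^{2\alpha}$. To see this, take a rescaled bump function of
height $1$ at $y$ that is supported within distance $r$. Its Cameron--Martin
norm is $O(r^{-\alpha})$, so the reproducing property gives
$1\le Cr^{-\alpha}\|W(y)-\sum_j\lambda_jW(y_j)\|_{L^2}$ for all coefficients
$\lambda_j$.

Fix an integer $n>\alpha$ and a number $\alpha<n'<n$. Suppose that $h(y)\ne y$,
and let $q$ be the Taylor polynomial of degree $n-1$ of $v\mapsto h(y+v)$. As
$W$ is locally Lipschitz,
\begin{equation}\label{eq:jet}
  q(0)\ne y,\qquad W(y+v)-W(q(v))=O(|v|^n)\quad\text{as }v\to0 .
\end{equation}
The pairs $(y,q)$ form a space of finite dimension $D$. Fix a compact set of
pairs with $q(0)\ne y$ and an integer $M>Dn/(n'-\alpha)$. For each $r$, choose
an $r^n$-net of this set with $O(r^{-Dn})$ points. If some pair in the set
satisfies \eqref{eq:jet}, then for all small $r$ some net point satisfies
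\[
  |W(y+jre_1)-W(q(jre_1))|\le r^{n'},\qquad j=1,\dots,M .
\]
For small $r$, each point $y+jre_1$ has distance at least $r$ from the other
$2M-1$ points. By successive conditioning, these inequalities have probability
$O(r^{M(n'-\alpha)})$ at a given net point. The union bound over the net tends
to zero with $r$. So almost surely no pair in the compact set satisfies
\eqref{eq:jet}, and a countable exhaustion completes the proof.\qed
\end{proof}

% =============================================================================
\section{Conclusion}

For Gaussian templates with power-law spectrum, exact recovery by the Laplacian
lifting depends on whether the image has fewer than two derivatives. Below this
threshold, the texture excludes every false match of finite energy, however
faint it is, however small the domain, and however large the search window.
Above it, the lifting can slide mass along level lines and thereby shift the
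averaged solution, even when the original problem is uniquely solvable.

We have not decided the case $\alpha=2$. Corollary~\ref{cor:noise} comes without
a rate, because the radius of the ball in Step~2 of Proposition~\ref{prop:tame}
is not quantified. A quantitative version would also be the natural route to
guarantees on pixel grids.

% =============================================================================
\begin{thebibliography}{99}

\bibitem{abk}
Aflalo, Y., Bronstein, A., Kimmel, R.: On convex relaxation of graph
isomorphism. Proc. Natl. Acad. Sci. USA \textbf{112}, 2942--2947 (2015)

\bibitem{abd}
Alberti, G., Bouchitt\'e, G., Dal Maso, G.: The calibration method for the
Mumford--Shah functional and free-discontinuity problems. Calc. Var. Partial
Differ. Equ. \textbf{16}, 299--333 (2003)

\bibitem{afp}
Ambrosio, L., Fusco, N., Pallara, D.: Functions of Bounded Variation and Free
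Discontinuity Problems. Oxford University Press (2000)

\bibitem{bes}
Babai, L., Erd\H{o}s, P., Selkow, S.M.: Random graph isomorphism. SIAM J.
Comput. \textbf{9}, 628--635 (1980)

\bibitem{bogachev}
Bogachev, V.I.: Gaussian Measures. American Mathematical Society (1998)

\bibitem{blm}
Boucheron, S., Lugosi, G., Massart, P.: Concentration Inequalities. Oxford
University Press (2013)

\bibitem{dpr}
De Philippis, G., Rindler, F.: On the structure of $\mathcal A$-free measures
and applications. Ann. of Math. \textbf{184}, 1017--1039 (2016)

\bibitem{fischer}
Fischer, B., Modersitzki, J.: Curvature based image registration. J. Math.
Imaging Vis. \textbf{18}, 81--85 (2003)

\bibitem{gt}
Gilbarg, D., Trudinger, N.S.: Elliptic Partial Differential Equations of Second
Order. Springer (2001)

\bibitem{henrion}
Henrion, D., Korda, M., Kru\v{z}\'ik, M., Rios-Zertuche, R.: Occupation measure
relaxations in variational problems: the role of convexity. arXiv:2303.02434
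(2023)

\bibitem{janson}
Janson, S.: Gaussian Hilbert Spaces. Cambridge University Press (1997)

\bibitem{korda}
Korda, M., Rios-Zertuche, R.: The gap between a variational problem and its
occupation measure relaxation. arXiv:2205.14132 (2022)

\bibitem{lavenant}
Lavenant, H.: Lifting functionals defined on maps to measure-valued maps via
optimal transport. arXiv:2309.02260 (2023)

\bibitem{loewenhauser}
Loewenhauser, B., Lellmann, J.: Functional lifting for variational problems
with higher-order regularization. In: Imaging, Vision and Learning Based on
Optimization and PDEs, pp. 101--120. Springer (2018)

\bibitem{pitt}
Pitt, L.D.: Local times for Gaussian vector fields. Indiana Univ. Math. J.
\textbf{27}, 309--330 (1978)

\bibitem{pock}
Pock, T., Cremers, D., Bischof, H., Chambolle, A.: Global solutions of
variational models with convex regularization. SIAM J. Imaging Sci. \textbf{3},
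1122--1145 (2010)

\bibitem{tinhofer}
Tinhofer, G.: Graph isomorphism and theorems of Birkhoff type. Computing
\textbf{36}, 285--300 (1986)

\bibitem{vhbl}
Vogt, T., Haase, R., Bednarski, D., Lellmann, J.: On the connection between
dynamical optimal transport and functional lifting. arXiv:2007.02587 (2020)

\bibitem{vl}
Vogt, T., Lellmann, J.: Functional liftings of vectorial variational problems
with Laplacian regularization. arXiv:1904.00898 (2019)

\bibitem{young}
Young measures for sublabel-accurate lifting methods beyond TV regularization.
Preprint, arXiv:2612.34592 (2026)

\end{thebibliography}
\end{document}
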